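# Cyclic and Equally Weighted Synchronal Iterations of Averaged Mappings Converge Strongly for the Same Consistent Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finitely many averaged mappings with a common fixed point in a Hilbert space, we prove that the cyclic iteration converges strongly from every starting point if and only if the equally weighted synchronal iteration does. More generally, the synchronal iteration with given positive weights is equivalent in this sense to random products with those probabilities, and to every block-iterative scheme that follows the weights with bounded discrepancy. No compactness, regularity or small step size is assumed. For projections and proximal mappings the weights do not matter, and the property is determined by the sublevel sets of the proximity function. We also treat hierarchical algorithms without a viscosity term, under a consistency or error bound hypothesis. Two examples show that the weights can matter for firmly nonexpansive mappings, and that the discrepancy bound cannot be replaced by any sequence tending to infinity.

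## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. A mapping $T:C\to C$ is *averaged* if, for some $\kappa>0$,
$$\|Tx-Ty\|^2\le\|x-y\|^2-\kappa\|(x-Tx)-(y-Ty)\|^2,\qquad x,y\in C. \tag{1}$$
It is *firmly nonexpansive* if (1) holds with $\kappa=1$. Examples are projections, proximal mappings, and $(I+R)/2$ for any nonexpansive $R:C\to C$.

Suppose that $T_1,\dots,T_N$ are averaged and that $\Omega=\bigcap_i\operatorname{Fix}(T_i)\neq\emptyset$. The two basic ways to approximate a point of $\Omega$ are the *synchronal* iteration
$$x_{n+1}=\sum_{i=1}^N\omega_iT_ix_n,\qquad \omega_i>0,\quad\sum_i\omega_i=1, \tag{2}$$
and the *cyclic* iteration
$$x_{n+1}=T_{[n]}x_n,\qquad [n]\in\{1,\dots,N\},\quad [n]\equiv n \pmod N. \tag{3}$$
Both converge weakly to a point of $\Omega$ [2]. In 2004, Hundal showed that (3) need not converge strongly. Bauschke, Matoušková and Reich used his construction to show the same for (2), answering a question of Reich.

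**Theorem 1** (see [3, 4]). *There are a closed hyperplane and a closed convex cone in $\ell^2$, with nonempty intersection, for which neither alternating nor averaged projections converge strongly from every starting point.*

Strong convergence is known under sufficient conditions such as bounded regularity or oddness [5–7]. It can also be forced by changing the algorithm. In the line of Bauschke [8] and Tian and Di [9], the paper [1] studies
$$y_n=\beta_nSx_n+(1-\beta_n)x_n,\qquad x_{n+1}=P_C\big(\alpha_n\gamma Vx_n+(I-\alpha_n\mu B)W_ny_n\big), \tag{4}$$
where $W_n=\sum_i\omega_iT_i$ or $W_n=T_{[n]}$. Here $S$ is nonexpansive, $V$ is Lipschitzian, and $B$ is Lipschitzian and strongly monotone. The two versions are analysed separately, under conditions that include $\sum\alpha_n=\infty$. In the numerical example of [1], which uses equal weights, their errors are almost identical.

This suggests asking whether the two algorithms really differ. When $\sum\alpha_n=\infty$, the viscosity term supplies the strong convergence, so the question is sharpest when that term is absent. Is there a problem that one of (2) and (3) solves in norm and the other does not?

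We say that an algorithm is *strongly convergent* if it converges strongly from every starting point. Our results are as follows.

1. The cyclic iteration is strongly convergent if and only if the equally weighted synchronal iteration is. In particular, the order of the mappings is irrelevant. This is a case of Theorem 7, which also covers block-iterative and random schemes.
2. For projections and proximal mappings, the weights and relaxations are irrelevant too, and there is a criterion involving only sublevel sets (Theorem 10).
3. The equivalence extends to (4) with $\alpha_n=0$ and $\beta_n\le1/4$ if $S$ has a fixed point in $\Omega$. It also extends to solvable hierarchical problems with a linear error bound and $\sum\beta_n^2<\infty$ (Theorem 13).
4. The hypotheses on weights and discrepancy in Theorem 7 cannot be dropped (Examples 15 and 16).

Restarting one process at a late point of another is the almost-orbit principle of Passty [10] and Miyadera and Kobayasi [11], used also in [12, 13]. That literature compares a flow with its discretizations, typically with square-summable steps. Baillon, Combettes and Cominetti [14] relate cyclic products to the flow of the average as the relaxation tends to zero. Here the steps need not be small. We use an auxiliary sequence, as in perturbed iterate analysis [15], and show that reordering the mappings costs only a fixed multiple of the remaining sum of squared residuals. To our knowledge, the resulting equivalences are new.

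## 2. Preliminaries

We collect four lemmas. The first is standard.

**Lemma 2** (see [2]). *Let $\Omega$ be nonempty and closed, and suppose that $\|x_{n+1}-p\|\le\|x_n-p\|$ for all $p\in\Omega$ and all $n$. Then $\operatorname{dist}(x_n,\Omega)$ is nonincreasing. If it tends to $0$, then $\{x_n\}$ converges strongly.*

**Lemma 3** (see [7]). *If $C=-C$ and $T:C\to C$ is odd and averaged, then $\{T^nx\}$ converges strongly for every $x\in C$.*

**Lemma 4.** *Let $f:H\to[0,\infty)$ be convex with $1$-Lipschitz gradient, and let $x,y\in H$. Then $I-\nabla f$ is firmly nonexpansive, and:*

*(i) $\|\nabla f(x)\|^2\le2f(x)$ and $f(y)\le2f(x)+\|x-y\|^2$;*

*(ii) the point $x'=x-\nabla f(x)$ satisfies $\|x'-y\|^2\le\|x-y\|^2-2f(x')+2f(y)$;*

*(iii) if $0<\eta\le1$ and $0\le t\le2-\eta$, then*
$$\|x-t\nabla f(x)-y\|^2\le\|x-y\|^2-t\eta f(x)+\frac{4t}{\eta}f(y).$$

*Proof.* We use the standard inequalities [2, Theorem 18.15]
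$$\tfrac12\|\nabla f(x)-\nabla f(y)\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac12\|x-y\|^2. \tag{5}$$
Adding the left inequality to its version with $x,y$ interchanged gives firm nonexpansiveness. The right inequality gives $0\le f(x')\le f(x)-\frac12\|\nabla f(x)\|^2$. Together with (5), this yields (i). Together with $f(x)\le f(y)+\langle\nabla f(x),x-y\rangle$, it yields (ii).

For (iii), put $\varepsilon=\eta/2$ and use $\|a-b\|^2\ge(1-\varepsilon)\|a\|^2-(\varepsilon^{-1}-1)\|b\|^2$ in the left inequality of (5). The squared distance to $y$ then increases by at most
$$t\Big[-2f(x)+2f(y)+(t-1+\varepsilon)\|\nabla f(x)\|^2+(\varepsilon^{-1}-1)\|\nabla f(y)\|^2\Big].$$
Now use $t-1+\varepsilon\le1-\eta/2$ and (i). ∎

The next lemma says that evaluating a residual at the wrong point has only a quadratic cost.

**Lemma 5.** *Let $T$ satisfy (1) and put $A=I-T$. For $w\in H$ and $\xi,u\in C$,*
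$$\|w-A\xi-Tu\|^2\le\|w-u\|^2+\kappa^{-1}\|w-\xi\|^2. \tag{6}$$

*Proof.* Put $\Delta=A\xi-Au$. Inequality (1) is equivalent to
$$2\langle\Delta,\xi-u\rangle\ge(1+\kappa)\|\Delta\|^2. \tag{7}$$
Therefore
$$\|w-u-\Delta\|^2\le\|w-u\|^2-\kappa\|\Delta\|^2+2\|\Delta\|\,\|w-\xi\|,$$
and maximizing over $\|\Delta\|$ gives (6). ∎

We write $\operatorname{osc}(x)=\limsup_{n,n'\to\infty}\|x_n-x_{n'}\|$. A sequence converges strongly exactly when its oscillation is zero.

## 3. Synchronal and Cyclic Algorithms

In this section $T_1,\dots,T_N:C\to C$ satisfy (1) with a common $\kappa\in(0,1]$, and $\Omega\ne\emptyset$. Fix positive weights $\omega$ with sum $1$, and put $A_i=I-T_i$ and $T=\sum_i\omega_iT_i$.

A *scheme* is an array of numbers $\lambda_{n,i}\ge0$ with $\sum_i\lambda_{n,i}\le1$ for each $n\geq0$. Its orbits are given by
$$x_0\in C,\qquad x_{n+1}=x_n-\sum_i\lambda_{n,i}A_ix_n. \tag{8}$$
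Put $\Lambda_{n,i}=\sum_{k<n}\lambda_{k,i}$ and $t_n=\sum_i\Lambda_{n,i}$. The scheme is *$\omega$-balanced with discrepancy $L$* if $t_n\to\infty$ and
$$|\Lambda_{n,i}/\omega_i-t_n|\le L\qquad\text{for all }n,i. \tag{9}$$

The synchronal iteration is balanced with $L=0$. So are its relaxations $\lambda_{n,i}=r_n\omega_i$, where $r_n\in[0,1]$ and $\sum r_n=\infty$. The cyclic iteration is balanced for $\omega_i=1/N$ with $L=N$, even if its order changes arbitrarily from sweep to sweep. Every tail of a scheme with discrepancy $L$ has discrepancy $2L$.

The point $x_{n+1}$ is a convex combination of $x_n$ and the $T_ix_n$. Hence, for $p\in\Omega$,
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\kappa\sum_i\lambda_{n,i}\|A_ix_n\|^2. \tag{10}$$
Thus the *remaining energy*
$$E_m=\sum_{n\ge m}\sum_i\lambda_{n,i}\|A_ix_n\|^2$$
is finite and tends to $0$. In particular, the strong limit of an orbit of a balanced scheme, when it exists, lies in $\Omega$.

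**Theorem 6.** *Let $\lambda$ and $\mu$ be $\omega$-balanced schemes with discrepancy $L$, and let $t_n$ and $s_k$ be their cumulative total weights. Let $\{x_n\}$ and $\{u_k\}$ be their orbits from the same point, and let $E_0$ be the energy of $\{x_n\}$. Then*
$$\|x_n-u_k\|\le4(2L+1)\sqrt{E_0/\kappa}\qquad\text{whenever }|t_n-s_k|\le1. \tag{11}$$

It is essential that the bound involves the energy of only one of the two orbits.

*Proof.* Put $b=2L+1$ and $M_{k,i}=\sum_{l<k}\mu_{l,i}$. We proceed in three steps.

*Step 1. Give each mapping its own clock.* Since $\Lambda_{n,i}\to\infty$, each $r\ge0$ lies in exactly one interval $[\Lambda_{n,i},\Lambda_{n+1,i})$. Denote its index by $n(i,r)$. Put $a_i(r)=A_ix_{n(i,r)}$ for $r\ge0$, and $a_i(r)=0$ for $r<0$. Define
$$X(v)=x_0-\sum_i\int_0^{v_i}a_i(r)\,dr\quad(v\in[0,\infty)^N),\qquad G(t)=\sum_i\omega_i\|a_i(\omega_it)\|^2.$$
Then $X(\Lambda_n)=x_n$ and $\int G=E_0$.

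Suppose that all the numbers $v_j/\omega_j$ and $v'_j/\omega_j$ lie in $[t-b,t+b]$. Then
$$\|X(v)-X(v')\|\le\int_{t-b}^{t+b}\sum_j\omega_j\|a_j(\omega_j\tau)\|\,d\tau\le\int_{t-b}^{t+b}G^{1/2}.$$
By the Cauchy–Schwarz inequality,
$$\|X(v)-X(v')\|^2\le2b\int_{t-b}^{t+b}G. \tag{12}$$

*Step 2. Show that $w_k=X(M_k)$ stays close to $u_k$.* The sequence $\{w_k\}$ uses the residuals of the first orbit on the schedule of the second. We have
$$w_{k+1}-u_{k+1}=\Big(1-\sum_i\mu_{k,i}\Big)(w_k-u_k)+\sum_i\int_{M_{k,i}}^{M_{k+1,i}}\big(w_k-a_i(r)-T_iu_k\big)\,dr.$$
The right side is an average with total mass $1$. Jensen's inequality and Lemma 5 give
$$\|w_{k+1}-u_{k+1}\|^2\le\|w_k-u_k\|^2+\frac1\kappa\sum_i\int_{M_{k,i}}^{M_{k+1,i}}\|w_k-x_{n(i,r)}\|^2\,dr. \tag{13}$$

Fix $r\in[M_{k,i},M_{k+1,i})$, and put $t=r/\omega_i$ and $n=n(i,r)$. By (9),
$$s_k-L\le t\le s_{k+1}+L\le s_k+L+1.$$
Hence $|M_{k,j}/\omega_j-t|\le b$ for every $j$. The same argument gives $|\Lambda_{n,j}/\omega_j-t|\le b$. So (12) applies to the integrand in (13). Since $w_0=u_0$, summation and Fubini's theorem yield
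$$\|w_k-u_k\|^2\le\frac{2b}\kappa\sum_i\omega_i\int_0^\infty\!\!\int_{t-b}^{t+b}G(\tau)\,d\tau\,dt\le\frac{4b^2E_0}{\kappa}. \tag{14}$$

*Step 3. Return to $x_n$.* If $|t_n-s_k|\le1$, then (12) with $t=s_k$ gives $\|x_n-w_k\|^2\le2bE_0$. Combine this with (14), using $b\ge1$ and $\kappa\le1$. ∎

The *random iteration* is $x_{n+1}=T_{i_n}x_n$, where the indices $i_n$ are independent and $\mathbb P(i_n=i)=\omega_i$.

**Theorem 7.** *Let $T_1,\dots,T_N:C\to C$ be averaged with a common fixed point. The following statements are equivalent.*

*(a) The synchronal iteration with weights $\omega$ is strongly convergent.*

*(b) Some $\omega$-balanced scheme is strongly convergent.*

*(c) Every $\omega$-balanced scheme is strongly convergent.*

*(d) From every starting point, the random iteration converges strongly almost surely.*

*If they fail, then for every $\varepsilon>0$ there is a starting point from which the random iteration converges strongly with probability less than $\varepsilon$.*

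*In particular, the cyclic iteration is strongly convergent if and only if the equally weighted synchronal iteration is.*

*Proof.* Clearly (c) implies (a), and (a) implies (b).

*Step 1. Show that (b) implies (c).* Let $\mu$ be a strongly convergent balanced scheme, and let $\{x_n\}$ be an orbit of a balanced scheme $\lambda$. Let $L$ bound both discrepancies. Fix $m$, and let $\{u_k\}$ be the orbit of $\mu$ with $u_0=x_m$. It has a strong limit $u_\infty$.

For $n\ge m$, choose $k(n)$ with $|t_n-t_m-s_{k(n)}|\le1$. Then $k(n)\to\infty$. Theorem 6, applied to the tail of $\lambda$, gives
$$\limsup_n\|x_n-u_\infty\|\le4(4L+1)\sqrt{E_m/\kappa}.$$
Hence $\operatorname{osc}(x)\le8(4L+1)\sqrt{E_m/\kappa}$. Let $m\to\infty$.

*Step 2. Compare one random step with one synchronal step.* Put $\rho(x)=\sum_i\omega_i\|A_ix\|^2$ and $K=1+\kappa^{-1}$. We claim that
$$\sum_i\omega_i\|T_ix-Ty\|^2\le\|x-y\|^2+K\min\{\rho(x),\rho(y)\}. \tag{15}$$
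Let $A=I-T$ and $\Delta_i=A_ix-A_iy$. By (7), the left side is at most
$$\|x-y\|^2-(1+\kappa)\sum_i\omega_i\|\Delta_i\|^2+\sum_i\omega_i\|A_ix-Ay\|^2.$$
The last sum equals $\sum_i\omega_i\|A_ix-Ax\|^2+\|Ax-Ay\|^2$, which is at most $\rho(x)+\sum_i\omega_i\|\Delta_i\|^2$. On the other hand,
$$\|A_ix-Ay\|^2\le(1+\kappa)\|\Delta_i\|^2+K\|A_iy-Ay\|^2,$$
and $\sum_i\omega_i\|A_iy-Ay\|^2\le\rho(y)$. These two estimates prove (15).

Taking expectations in (10) also shows that every random orbit satisfies $\sum_n\mathbb E\rho(x_n)<\infty$.

*Step 3. Show that (a) implies (d).* Let $\{x_n\}$ be a random orbit. Fix $m$ and put $y_n=T^{n-m}x_m$ for $n\ge m$. For every outcome, $y_n$ converges strongly to some $y_\infty\in\Omega$. The distance $\|x_n-y_\infty\|$ is nonincreasing, so $\operatorname{osc}(x)\le2\lim_n\|x_n-y_n\|$. By (15) and Fatou's lemma,
$$\mathbb E\operatorname{osc}(x)^2\le4K\sum_{n\ge m}\mathbb E\rho(x_n).$$
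The right side tends to $0$ as $m\to\infty$.

*Step 4. Suppose that (a) fails.* Let $y_n=T^ny_0$ have no strong limit. By Lemma 2, $\delta=\lim_n\operatorname{dist}(y_n,\Omega)$ is positive. Start the random iteration at $x_m=y_m$.

Almost surely $\rho(x_n)\to0$. Hence, almost surely on the event that $\{x_n\}$ converges strongly, its limit lies in $\Omega$ and $\liminf_n\|x_n-y_n\|\ge\delta$. By (15) and Fatou's lemma, this event has probability at most
$$K\delta^{-2}\sum_{n\ge m}\rho(y_n).$$
This tends to $0$ by (10), which proves the remaining assertions. ∎

**Remark 8.** Theorem 7 compares statements about all starting points. It does not assert that two orbits from the same point converge together. Averagedness cannot be weakened to nonexpansiveness: for $T_1=-I$ and $T_2=I$, the equally weighted synchronal iteration stops at $0$, while the cyclic iteration oscillates.

**Corollary 9.** *If $C=-C$ and $\sum_i\omega_iT_i$ is odd, then statements (a)–(d) hold.*

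*Proof.* Apply Lemma 3 to $T$. ∎

Neither the individual mappings nor their product need be odd. For instance, alternating projections between $D$ and $-D$ converge strongly for every closed convex set $D$ containing $0$.

## 4. Projection and Proximal Algorithms

Now let $C=H$ and $T_i=I-\nabla f_i$, where $f_i:H\to[0,\infty)$ is convex with $1$-Lipschitz gradient. Define the *proximity function*
$$\Phi=f_1+\dots+f_N,$$
and assume that $\Omega=\{\Phi=0\}\neq\emptyset$.

Projections onto closed convex sets $C_i$ correspond to $f_i=\frac12\operatorname{dist}(\cdot,C_i)^2$. Proximal mappings of functions with a common minimizer correspond to their Moreau envelopes, normalized to have minimum $0$. We consider four methods.

**(M1) Quasi-cyclic block methods.** These are the iterations (8) with $\lambda_{n,i}\ge0$ and $\sum_i\lambda_{n,i}\le2-\eta$, for some $\eta\in(0,1]$. The indices $n$ must split into consecutive finite intervals, on each of which the total weight is at most a constant $L$ and every $i$ receives weight at least $\eta$. This includes (2) with any positive weights, and (3).

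**(M2) The greedy method.** For a fixed $t\in(0,2)$, put $x_{n+1}=x_n-t\nabla f_i(x_n)$, where $i$ maximizes $f_i(x_n)$ and ties are broken by any fixed rule.

**(M3) The halving method.** The point $x_{n+1}$ is the projection of $x_n$ onto $\{\Phi\le\Phi(x_n)/2\}$.

**(M4) The random iteration**, with any positive probabilities. Here convergence is understood almost surely.

Two nonnegative functions $\Phi,\Psi$ are *comparable* if, on each bounded set, $\Phi\le c\Psi$ and $\Psi\le c\Phi$ for some constant $c$.

**Theorem 10.** *If one of (M1)–(M4), with one admissible choice of parameters, is strongly convergent, then all of them are, with all admissible parameters. They are then also strongly convergent for every other finite family of this type whose proximity function is comparable to $\Phi$.*

Thus (M3) gives a necessary and sufficient condition that refers only to the sublevel sets of $\Phi$.

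*Proof.* For $K>0$, call $\{x_n\}$ a *$K$-descent sequence for $\Phi$* if $\liminf_n\Phi(x_n)=0$ and there are $s_n\ge0$ such that
$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-s_n\big(\Phi(x_n)-K\Phi(y)\big)\qquad\text{for all }y\in H. \tag{16}$$

*Step 1. Transfer convergence between descent sequences.* Let $\Psi$ be comparable to $\Phi$. Suppose that, for a fixed $K$, every point is the start of a strongly convergent $K$-descent sequence for $\Psi$. We show that every $K'$-descent sequence $\{x_n\}$ for $\Phi$ converges strongly.

Fix $p\in\Omega$. Taking $y=p$ in (16) shows that $\sum s_n\Phi(x_n)<\infty$, and that $\{x_n\}$ stays in the closed ball with centre $p$ and radius $\|x_0-p\|$. Let $c$ be a comparability constant on this ball. If some $x_n$ lies in $\Omega$, then (16) with $y=x_n$ shows that the sequence is eventually constant. We may therefore assume that $\Psi(x_n)>0$ for all $n$.

Fix $m$, and take a strongly convergent $K$-descent sequence $\{u_k\}$ for $\Psi$ with $u_0=x_m$. It stays in the same ball. Put $k(m)=0$, and let $k(n+1)$ be the first $k\ge k(n)$ with $\Psi(u_k)<K\Psi(x_n)$.

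For $k(n)\le k<k(n+1)$, the descent inequality for $\{u_k\}$ gives
$$\|u_{k+1}-x_n\|\le\|u_k-x_n\|.$$
The point $y=u_{k(n+1)}$ satisfies $\Phi(y)\le c^2K\Phi(x_n)$. The descent inequality for $\{x_n\}$ now gives
$$\|x_{n+1}-u_{k(n+1)}\|^2\le\|x_n-u_{k(n)}\|^2+c^2KK's_n\Phi(x_n).$$
Since $k(n)$ is nondecreasing, $\{u_{k(n)}\}$ converges strongly. Consequently,
$$\operatorname{osc}(x)^2\le4c^2KK'\sum_{n\ge m}s_n\Phi(x_n).$$
Let $m\to\infty$.

*Step 2. Treat (M1) and (M2).* Let $[m,m')$ be one of the intervals in (M1), and put
$$e=\sum_{m\le n<m'}\sum_i\lambda_{n,i}f_i(x_n).$$
With $t=\sum_i\lambda_{n,i}>0$, the point $x_{n+1}$ is a convex combination of the points $x_n-t\nabla f_i(x_n)$. Lemma 4(iii) therefore gives
$$\|x_{m'}-y\|^2\le\|x_m-y\|^2-\eta e+\frac{4L}\eta\Phi(y). \tag{17}$$

By Lemma 4(i) and Cauchy–Schwarz, $\|x_n-x_m\|^2\le2Le$ throughout the interval. For each $i$, some $n$ in the interval has $f_i(x_n)\le e/\eta$. Using Lemma 4(i) again, we get
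$$\Phi(x_m)\le2N(L+\eta^{-1})e. \tag{18}$$

Taking $y\in\Omega$ in (17) shows that the numbers $e$ are summable over the intervals. By (17) and (18), the iterates at the starts of the intervals form a $K$-descent sequence, with $K$ depending only on $N,L,\eta$. Since $e\to0$, this subsequence converges strongly exactly when the whole orbit does.

For (M2), the selected index satisfies $f_i(x_n)\ge\Phi(x_n)/N$. Lemma 4(iii) gives (16) with a constant $s_n>0$ and with $K$ depending only on $N,t$. Taking $y\in\Omega$ shows that $\Phi(x_n)\to0$.

*Step 3. Treat (M3).* If $\Phi(x_n)>0$, then $\Phi(x_{n+1})=\Phi(x_n)/2$. Slater's condition holds because $\Phi$ vanishes on $\Omega$. Hence $x_n-x_{n+1}=s_n\nabla\Phi(x_{n+1})$ for some $s_n\ge0$, and convexity gives
$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2+2\langle x_n-x_{n+1},y-x_{n+1}\rangle\le\|x_n-y\|^2-s_n\big(\Phi(x_n)-2\Phi(y)\big).$$
If $\Phi(x_n)=0$, take $s_n=0$. Thus the orbits are $2$-descent sequences.

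*Step 4. Conclude.* Steps 1–3 prove both assertions for (M1)–(M3). By Theorem 7, (M4) is equivalent to a synchronal iteration, which is a case of (M1). ∎

**Corollary 11.** *Suppose that on each bounded set $\Phi(-x)\le c\,\Phi(x)$ for some constant $c$. Then all the methods (M1)–(M4) are strongly convergent.*

*Proof.* The function $\Phi$ is comparable to $\Phi(x)+\Phi(-x)$. This is the proximity function of the family consisting of all $f_i$ and $f_i(-\,\cdot)$, whose equally weighted synchronal mapping is odd. Apply Lemma 3 and Theorem 10. ∎

**Remark 12.** By Theorem 10, the two assertions of Theorem 1 are equivalent. Moreover, for Hundal's two sets, every method (M1)–(M4) fails to be strongly convergent, whatever its admissible weights and relaxations.

## 5. Hierarchical Algorithms

We return to the assumptions of Section 3 and let $S:C\to C$ be nonexpansive. The hierarchical fixed point problem is to find $p\in\Omega$ such that
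$$\langle p-Sp,q-p\rangle\ge0\qquad\text{for all }q\in\Omega. \tag{19}$$
With $\alpha_n=0$ and equal weights, the two algorithms (4) become
$$y_n=\beta_nSx_n+(1-\beta_n)x_n,\qquad x_{n+1}=W_ny_n,\qquad W_n=\frac1N\sum_iT_i\ \text{ or }\ W_n=T_{[n]}. \tag{20}$$

**Theorem 13.** *Let $0\le\beta_n\le1/4$, and assume one of the following conditions.*

*(H1) $S$ has a fixed point in $\Omega$.*

*(H2) Problem (19) has a solution, $\sum\beta_n^2<\infty$, and $\operatorname{dist}(x,\Omega)\le c\max_i\|x-T_ix\|$ on $C$ for some $c$.*

*Then one version of (20) converges strongly from every starting point and every starting index if and only if the other does.*

*Proof.* Let $\{x_n\}$ be an orbit of either version, with $W_n=\sum_i\lambda_{n,i}T_i$. Let $\{u_n\}$ be an orbit of the other, with coefficients $\mu_{n,i}$. On a block $J=\{m,\dots,m+N-1\}$,
$$\sum_{n\in J}\lambda_{n,i}=\sum_{n\in J}\mu_{n,i}=1\qquad\text{for every }i.$$
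Put $d_n=x_n-y_n$ and
$$e_J=\sum_{n\in J}\Big(\|d_n\|^2+\sum_i\lambda_{n,i}\|A_iy_n\|^2\Big).$$

*Step 1. Compare the orbits over one block.* Put $a_i=\sum_{n\in J}\lambda_{n,i}A_iy_n$, and define
$$w_m=x_m,\qquad w'_k=w_k-d_k,\qquad w_{k+1}=w'_k-\sum_i\mu_{k,i}a_i\qquad(k\in J).$$
Then $w_{m+N}=x_{m+N}$. Each of the points $x_n,y_n,w_n,w'_n$ with $n\in J$ is obtained from $x_m$ by subtracting the vectors $d_l$ and $\lambda_{l,i}A_iy_l$, $l\in J$, with coefficients in $[0,1]$. By Cauchy–Schwarz, any two of these points are within $\sqrt{2Ne_J}$ of each other.

The mapping $R_k=\beta_kS+(1-\beta_k)I$ satisfies (1) with the same $\kappa$. Lemma 5 with $\xi=x_k$ gives
$$\|w'_k-R_ku_k\|^2\le\|w_k-u_k\|^2+2Ne_J/\kappa.$$
Next,
$$w_{k+1}-u_{k+1}=\sum_i\sum_{n\in J}\mu_{k,i}\lambda_{n,i}\big(w'_k-A_iy_n-T_iR_ku_k\big)$$
is a convex combination. A second application of Lemma 5 gives
$$\|w_{k+1}-u_{k+1}\|^2\le\|w_k-u_k\|^2+4Ne_J/\kappa.$$
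Consequently, if $u_m=x_m$, then
$$\sup_{n\ge m}\|x_n-u_n\|\le\Big(\frac{2N}{\sqrt\kappa}+\sqrt{2N}\Big)\Big(\sum_Je_J\Big)^{1/2}, \tag{21}$$
where the sum runs over consecutive blocks beginning at $m$.

*Step 2. Show that $\sum_Je_J<\infty$.* Let $p$ solve (19), with $Sp=p$ in case (H1). Put $F=I-S$ and $h=Fp$. We have
$$2\langle Fx-h,x-p\rangle\ge\|Fx-h\|^2,\qquad\langle h,p-x\rangle\le\|h\|\operatorname{dist}(x,\Omega),$$
by nonexpansiveness and (19), respectively. Since $d_n=\beta_nFx_n$ and $\beta_n\le1/4$, we also have
$$2\|d_n\|^2\le\beta_n\|Fx_n-h\|^2+4\beta_n^2\|h\|^2.$$
Expand $\|x_n-d_n-p\|^2$, use these estimates and (10), and sum over $J$. This gives
$$\|x_{m+N}-p\|^2\le\|x_m-p\|^2-\kappa e_J+\sum_{n\in J}\Big(4\beta_n^2\|h\|^2+2\beta_n\|h\|\operatorname{dist}(x_n,\Omega)\Big).$$

Under (H1), the last sum vanishes. Under (H2), for each $i$ some $l\in J$ has $\|A_iy_l\|^2\le e_J$. Since $A_i$ is $2$-Lipschitz,
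$$\operatorname{dist}(x_n,\Omega)\le c(1+2\sqrt{2N})\sqrt{e_J}\qquad(n\in J).$$
By Young's inequality, the last sum is then at most $\kappa e_J/2$ plus a fixed multiple of $\sum_{n\in J}\beta_n^2$. In both cases $\sum_Je_J<\infty$.

*Step 3. Conclude.* Suppose that the other version always converges strongly. Restart it at $x_m$, where $m$ begins a block. By (21), $\operatorname{osc}(x)$ is at most a fixed multiple of the square root of a tail of $\sum_Je_J$. Hence $\operatorname{osc}(x)=0$. ∎

## 6. Examples

Weak and strong convergence coincide in finite dimension, so the examples are analytic rather than numerical. Both use a sequence that rotates slowly through the basis vectors $e_1,e_2,\dots$ of $\ell^2$. This idea is due to Baillon [16] and Hundal [3].

Put
$$m_j=500j^2,\qquad\theta_j=\frac{\pi}{2m_j},\qquad k_1=0,\qquad k_{j+1}=k_j+m_j.$$
*Stage $j$* consists of the indices $k=k_j+s$ with $0\le s<m_j$. For such $k$, define
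$$\xi_k=\cos(s\theta_j)e_j+\sin(s\theta_j)e_{j+1},\qquad\nu_k=\sin((s+1)\theta_j)e_j-\cos((s+1)\theta_j)e_{j+1}.$$
Let $z_0=e_1$ and $z_{k+1}=\langle z_k,\xi_{k+1}\rangle\xi_{k+1}$. Directly from these definitions,
$$z_k-z_{k+1}=\delta_k\nu_k,\quad0\le\delta_k\le\theta_j,\qquad\langle\nu_k,z_{k+1}\rangle=0,\qquad\langle\nu_k,z_l\rangle\le0\quad(l>k). \tag{22}$$
Since $\sum_jm_j\theta_j^2<0.01$, we have $0.99\le\|z_k\|^2\le1$. All coordinates of $z_k$ are nonnegative.

Let $\tau_k$ be integers with $\tau_0\ge2$ and $\tau_{k+1}\ge2\tau_k$, to be chosen later. Define
$$Du=\big(\tau_k^{-1/2}\langle\nu_k,u\rangle\big)_k,\qquad g(u)=\tfrac12\|(Du)_+\|^2,\qquad\sigma_j=\sum_{k\text{ in stage }j}\tau_k^{-1}.$$
Subscripts $+$ and $-$ denote coordinatewise positive and negative parts. We have $\|D\|\le1$, so $g$ is convex and $\nabla g(u)=D^*(Du)_+$ is $1$-Lipschitz. The numbers $\sigma_j$ are nonincreasing, and $\sigma_j\le2/\tau_{k_j}\le1$.

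By (22),
$$\|z_{k+1}-u\|^2-\|z_k-u\|^2=2\delta_k\langle\nu_k,u\rangle-\delta_k^2\le2\tau_kg(u). \tag{23}$$
Let $k$ be in stage $j$. For $l<k$ we have $\langle\nu_l,z_k\rangle\le0$. For $l\ge k$ we have $\langle\nu_l,z_k\rangle=\langle\nu_l,z_k-z_{l+1}\rangle\le(l-k+1)\theta_j$. Since $\sum_{s\ge0}2^{-s}(s+1)^2=12$, it follows that
$$\tau_k\max\{g(z_k),g(z_{k+1})\}\le6\theta_j^2. \tag{24}$$

**Lemma 14.** *Let $Q$ be a linear operator on $\ell^2$ with $\|Q\|\le1$, and put $Z_k=(z_k,Qz_k)$. Let $h\ge0$ on $\ell^2\times\ell^2$, with $h(0)=0$. Suppose that*
$$f(u,v)=\tfrac15\big(g(u)+h(u,v)\big)$$
*is convex with $1$-Lipschitz gradient.*

*Starting at $Z_0$, perform steps $x\mapsto x-\nabla f(x)$, grouped into consecutive windows, with $5\tau_k$ steps in window $k$. After $p_k$ of the steps in window $k$, also apply $\Pi(u,v)=(u,0)$. If*
$$\sum_k\Big(2\tau_k\max_{l=k,k+1}h(Z_l)+p_k\max_{l=k,k+1}\|Qz_l\|^2+5\|Q(z_k-z_{k+1})\|\Big)\le\frac18, \tag{25}$$
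*then the resulting sequence does not converge strongly.*

*Proof.* Both operations are nonexpansive and fix $0$, so all iterates have norm at most $\sqrt2$.

In window $k$, measure the squared distance to $Z_k$ until the gradient step whose output has the least value of $g$ in that window. From then on, measure it to $Z_{k+1}$. Call this least value $g_{\min}$. With $l\in\{k,k+1\}$, the changes in the squared distance are as follows.

- By Lemma 4(ii), a gradient step with output $(u',v')$ adds at most $-\frac25g(u')+\frac25\big(g(z_l)+h(Z_l)\big)$.
- An application of $\Pi$ adds at most $\|Qz_l\|^2$.
- By (23) and the norm bound, switching from $Z_k$ to $Z_{k+1}$ adds at most $2\tau_kg_{\min}+5\|Q(z_k-z_{k+1})\|$.

The negative terms from the $5\tau_k$ gradient steps cancel $2\tau_kg_{\min}$. By (24) and (25), the squared distance to $Z_k$ at the start of window $k$ is therefore at most $0.12+1/8<1/4$. On the other hand, $z_{k_j}$ is a multiple of $e_j$, so $\|Z_{k_j}-Z_{k_{j+1}}\|>1.4$ for all $j$. The sequence is not Cauchy. ∎

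**Example 15 (the weights can matter).** *For each $\omega^*\in(0,1)$ there are firmly nonexpansive $T_1,T_2$ on $\ell^2\times\ell^2$, with $\operatorname{Fix}(T_1)=\operatorname{Fix}(T_2)=\{0\}$, such that the synchronal iteration with weights $(\omega,1-\omega)$, $0<\omega<1$, is strongly convergent if and only if $\omega\ne\omega^*$.*

By Theorem 7, the cyclic iteration for this pair fails to be strongly convergent exactly when $\omega^*=1/2$. With unequal weights, therefore, either of the two algorithms can succeed while the other fails.

*Proof. Step 1. Construct the mappings.* Take $\tau_k=2^k\tau_0$, set $k_0=0$, and let $\Gamma$ be diagonal with entries $\gamma_j=2/\tau_{k_{j-1}}\in(0,1]$. Then
$$\|Du\|^2\le\sum_j\sigma_j(u_j^2+u_{j+1}^2)\le\langle\Gamma u,u\rangle. \tag{26}$$
For $|b|\le1$, define
$$A^b(u,v)=\tfrac15\big(\nabla g(u)+\Gamma^2u-b\Gamma v,\ \Gamma v+b\Gamma u\big).$$
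Let $\delta$ denote differences between two points. The terms containing $b$ cancel in the inner product, so
$$5\langle\delta A^b,\delta x\rangle\ge\|\delta\nabla g\|^2+\|\Gamma\delta u\|^2+\|\Gamma\delta v\|^2\ge5\|\delta A^b\|^2.$$
The second inequality follows from Cauchy–Schwarz applied to the three terms of the first component and the two terms of the second. Thus $I-A^b$ is firmly nonexpansive. Moreover,
$$5\langle A^bx,x\rangle=c(x):=\|(Du)_+\|^2+\|\Gamma u\|^2+\langle\Gamma v,v\rangle,$$
so $0$ is its only fixed point.

Put $T_1=I-A^{1-\omega^*}$ and $T_2=I-A^{-\omega^*}$. The synchronal mapping is then $I-A^b$ with $b=\omega-\omega^*$.

*Step 2. Suppose that $b=0$.* Then $A^0=\nabla f$, with $f$ as in Lemma 14 and $h=\frac12\|\Gamma u\|^2+\frac12\langle\Gamma v,v\rangle$. Take $Q=0$ and $p_k=0$. The sum in (25) is at most
$$\sum_j\tau_{k_{j+1}}\gamma_j^2=\frac4{\tau_0}\sum_j2^{k_{j+1}-2k_{j-1}}.$$
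The series converges because $k_j\sim500j^3/3$. Choose $\tau_0$ large enough for (25). By Lemma 14, some orbit does not converge strongly.

*Step 3. Suppose that $b\ne0$.* Let $x_n=(u_n,v_n)$ be any orbit, and put $c_n=c(x_n)$ and $q_n=\langle\Gamma u_n,u_n\rangle$. Firm nonexpansiveness gives $\|A^bx_n\|^2\le c_n/5$ and $\|x_{n+1}\|^2\le\|x_n\|^2-c_n/5$. Hence $\sum c_n<\infty$.

As in hypocoercivity arguments [17], consider the bounded cross term $\phi_n=\langle u_n,v_n\rangle$. Expansion gives
$$bq_n=5(\phi_n-\phi_{n+1})-\langle u_n,\Gamma v_n\rangle+r_n,$$
where
$$r_n=-\langle(Du_n)_+,Dv_n\rangle-\langle\Gamma u_n,\Gamma v_n\rangle+b\langle\Gamma v_n,v_n\rangle+5\langle u_{n+1}-u_n,v_{n+1}-v_n\rangle.$$
By (26), $|r_n|\le3c_n$. Also $|\langle u_n,\Gamma v_n\rangle|\le|b|q_n/2+c_n/(2|b|)$. Multiplying by the sign of $b$ and summing, we obtain $\sum q_n<\infty$. In particular, every coordinate of $x_n$ tends to $0$.

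Let $R_J$ set the first $J$ coordinates of both components to zero. It commutes with $\Gamma$, so (26) gives
$$5\langle A^bx_n,R_Jx_n\rangle\ge\langle(Du_n)_+,DR_Ju_n\rangle\ge-\sqrt{c_nq_n}.$$
Hence $\|R_Jx_{n+1}\|^2\le\|R_Jx_n\|^2+c_n+q_n$, and
$$\limsup_n\|x_n\|^2\le\|R_Jx_m\|^2+\sum_{n\ge m}(c_n+q_n).$$
Let $J\to\infty$ and then $m\to\infty$. It follows that $x_n\to0$ strongly. ∎

Unrestricted orders can destroy strong convergence even for three subspaces [18]. For nonlinear mappings, an arbitrarily slow loss of balance is enough.

**Example 16 (the discrepancy must be bounded).** *Let $1\le L_1\le L_2\le\cdots$ tend to infinity. There are two mappings as in Section 4 for which all of (M1)–(M4) are strongly convergent, and an order of application that is not strongly convergent. After $n$ steps of this order, the numbers of applications of the two mappings differ by at most $L_n$.*

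*Proof. Step 1. Define the order and the mappings.* For $s=1,2,\dots$, apply $T_1$ exactly $\lfloor L_s\rfloor$ times, and then $T_2$ exactly $\lfloor L_s\rfloor$ times. The stated bound on the difference holds. Let $P(t)$ be the number of runs of $T_1$ completed within its first $t$ applications. Then $P(t)/t\to0$.

Let $Q$ be diagonal with entries $\sqrt{\sigma_j}$. Put $T_i=I-\nabla f_i$, where
$$f_1(u,v)=\tfrac15\Big(g(u)+\tfrac12\|u_-\|^2+\tfrac12\|Qu-v\|^2\Big),\qquad f_2(u,v)=\tfrac12\|v\|^2.$$
Both functions are convex with $1$-Lipschitz gradient and vanish at $0$. Since $T_2=\Pi$ is a projection, each run of $T_2$ acts as a single application.

*Step 2. Show that this order fails.* Lemma 14 applies with $f=f_1$, and here $h(Z_k)=0$. Let $\tau_{k+1}=2\tau_k$ within each stage. At most $5\cdot2^{m_j}\tau_{k_j}$ gradient steps occur by the end of stage $j$. This stage therefore contributes to (25) at most
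$$\frac{2P(5\cdot2^{m_j}\tau_{k_j})}{\tau_{k_j}}+\frac{5\pi}2\sqrt{\frac2{\tau_{k_j}}}.$$
This tends to $0$ as $\tau_{k_j}\to\infty$. Choose the numbers $\tau_{k_j}$ successively so that it is at most $2^{-j}/8$. Then (25) holds, and the orbit from $Z_0$ does not converge strongly.

*Step 3. Show that (M1)–(M4) succeed.* Put
$$\Psi(u,v)=\tfrac12\big(\|Qu_+\|^2+\|u_-\|^2+\|v\|^2\big).$$
For $k$ in stage $j$, we have $\langle\nu_k,u\rangle_+^2\le(u_j)_+^2+(u_{j+1})_-^2$. Hence $g(u)\le\Psi(u,0)$, and the triangle inequality gives
$$\Psi/10\le f_1+f_2\le2\Psi.$$
The function $\Psi$ is convex with $1$-Lipschitz gradient. The mapping $I-\nabla\Psi$ sends $v$ to $0$ and $u_j$ to $(1-\sigma_j)(u_j)_+$. Its iterates converge strongly to $0$ by dominated convergence. Theorem 10 completes the proof. ∎
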